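# A Short Soundness Proof for Causal Effect Identification under Partial-Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

Studies of the same system often record different variables. The algorithm GID-PO of Lee & Bareinboim (2020) combines such studies into a formula for a causal effect, and their main theorem states that the formula is correct. Its factors are defined in different latent projections of the causal graph. In this paper, we give a short, self-contained proof of the theorem by locating all of these factors in the original graph: each is a connected component that remains when the edges out of the retained variables are cut. The factors chosen by the algorithm then partition one set of structural equations, and the formula follows from the distributive law. The proof covers the identification subroutine as well, and uses neither do-calculus nor any earlier identification theorem.

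## 1. Introduction

A causal graph often allows the effect of an intervention to be computed from data gathered under other conditions (Pearl, 2000). Algorithms for this task are known when the input is an observational distribution (Tian & Pearl, 2002a; Shpitser & Pearl, 2006; Huang & Valtorta, 2006), or a collection of experiments that each record every variable (Lee et al., 2019; Kivva et al., 2022). Lee & Bareinboim (2020), henceforth LB, let each study record its own variables. They and Lee & Shpitser (2020) independently showed that an effect is identifiable if all of its factors in some one latent projection are. LB's algorithm GID-PO avoids searching over all projections. It finds factors separately, each in a projection of its own, and assembles them by exact cover.

Consider a variant of LB's running example, with edges $A\to B\leftarrow X$, $B\to C\to Y$ and $X\leftrightarrow Y$, and with inputs $P_X(A,C)$ and $P(B,C,Y)$. Here

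$$P_x(y)=\sum_{a,c}P(a)\,P_{a,x}(c)\,P_c(y).$$

The experiment gives the first two factors, and the observational study gives the third. The middle factor arises only after $B$ is projected out, while the others need no projection. A soundness proof must explain why factors taken from different graphs can be multiplied, and why the outer sum has the right range.

LB lead up to their theorem with a reduction for a single distribution (their Lemma 1), a decomposition in each projection (Prop. 2), the resulting criterion (Lemma 3), a rule for merging factors between projections (Prop. 3), and the uniqueness and disjointness of minimal factors (Props. 4 and 5). They take the subroutine GID from Lee et al. (2019).[^1] We assume none of these results. Our contributions are: (i) one graphical lemma that describes both the factors and their embedding relation by connected components; and (ii) a proof of the full theorem from this lemma by one calculation in the original graph.

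The ingredients have precedents. The identities for $Q$ in Secs. 2 and 3 are due to Tian & Pearl (2002a; 2003), and we reprove them. Grouping variables through hidden ancestors appears in Tian & Pearl (2002b) and Huang & Valtorta (2006), and factoring a sum whose groups share no hidden variable is standard (e.g., Evans, 2018). Cutting outgoing edges and then testing connectivity is a known test for d-separation (Darwiche, 2009). The reading of an embedding factor as a sum of products is LB's.

In LB's jigsaw metaphor, Sec. 3 checks that each chunk is computed correctly, Sec. 4.1 finds the region that a chunk occupies, and Sec. 4.2 assembles the chunks.

[^1]: LB defer their proofs to an appendix, which we have not seen. Our comparison is with the development in their published text. We know of no other proof of the theorem.

## 2. Preliminaries

Uppercase letters denote variables, lowercase letters denote values, and bold letters denote sets. Let $\mathcal G$ be an acyclic graph on $\mathbf V$ with directed and bidirected edges. We write $pa(\mathbf S)$ for the parents of members of $\mathbf S$, and $An(\mathbf S)$ for their ancestors, including $\mathbf S$. The graph $\mathcal G[\mathbf S]$ is the induced subgraph, $\mathcal G\setminus\mathbf S$ omits the vertices $\mathbf S$, and $\mathcal G_{\underline{\mathbf S}}$ omits the directed edges out of $\mathbf S$. The *c-components* of a graph are its connected components under bidirected edges.

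A structural causal model $\mathcal M$ has an equation $V=f_V(pa(V),\mathbf U_V)$ for each $V\in\mathbf V$, with exogenous variables $\mathbf U_V$. It is *compatible* with $\mathcal G$ if any two disjoint subsets of $\mathbf V$ with no bidirected edge between them have independent exogenous variables. This includes every model that induces $\mathcal G$. Replacing the equations of $\mathbf Z$ by constants $\mathbf z$ gives the model $\mathcal M_{\mathbf z}$ and the distribution $P_{\mathbf z}$. As in LB's formulas, the variables in $\mathbf V$ are discrete.

Fix a query $P_{\mathbf x}(\mathbf y)$ with $\mathbf X\cap\mathbf Y=\emptyset$. In LB's notation, put

$$\mathbf Y^+=An(\mathbf Y)_{\mathcal G\setminus\mathbf X},\qquad \mathbf X^*=pa(\mathbf Y^+)\setminus\mathbf Y^+\subseteq\mathbf X.$$

**Projections.** Let $\mathbf W\subseteq\mathbf V$. A vertex $E\notin\mathbf W$ is an *exit* of $V$ if some directed path from $V$ to $E$ has all its other vertices in $\mathbf W$. In particular, a vertex outside $\mathbf W$ is its own only exit. The latent projection $\mathcal G\langle\mathbf V\setminus\mathbf W\rangle$ (Verma, 1993; LB, Def. 1) has the following edges between distinct $E,E'\notin\mathbf W$:

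- $E\to E'$ if $E$ is a parent of a vertex with exit $E'$;
- $E\leftrightarrow E'$ if $E$ and $E'$ are exits of vertices that are equal or joined by a bidirected edge.

**Probabilities of Equations.** For $\mathbf S\subseteq\mathbf V$ and an assignment $\mathbf v$, let

$$Q[\mathbf S]=P\big(f_V(\mathbf v_{pa(V)},\mathbf U_V)=\mathbf v_V\text{ for all }V\in\mathbf S\big).$$

This depends on $\mathbf v$ only through $\mathbf S\cup pa(\mathbf S)$, and it cannot increase when $\mathbf S$ grows.

**Lemma 1** (Sums and Products; Tian & Pearl). *In a compatible model:*

*(a) If $\mathbf T\subseteq\mathbf S$ and $pa(\mathbf S)\setminus\mathbf S\subseteq\mathbf Z\subseteq\mathbf V\setminus\mathbf S$, then $P_{\mathbf z}(\mathbf t)=\sum_{\mathbf s\setminus\mathbf t}Q[\mathbf S]$.*

*(b) If $\mathbf S$ and $\mathbf T$ are disjoint and no bidirected edge joins them, then $Q[\mathbf S\cup\mathbf T]=Q[\mathbf S]\,Q[\mathbf T]$.*

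*Proof.* (a) Given $\mathbf z$ and the exogenous values, the equations of $\mathbf S$ have exactly one solution, by acyclicity. That solution is the value of $\mathbf S$ in $\mathcal M_{\mathbf z}$. Hence $Q[\mathbf S]=P_{\mathbf z}(\mathbf s)$, and we sum. (b) The two events depend on independent exogenous variables. ∎

## 3. Soundness with a Single Partially-Observed Distribution

An input $P_{\mathbf Z}(\mathbf O)$ records $\mathbf O$ under each intervention on a disjoint set $\mathbf Z$. A pair $\langle\mathbf X^\dagger,\mathbf Y^\dagger\rangle$ of disjoint sets is *viable* for this input if

$$\mathbf Y^\dagger\subseteq\mathbf O,\qquad \mathbf X^\dagger\subseteq\mathbf O\cup\mathbf Z,\qquad \mathbf Z\cap An(\mathbf Y^\dagger)_{\mathcal G_{\underline{\mathbf X^\dagger}}}=\emptyset .$$

On a viable pair and one input, GID is the classical identification procedure (see Kivva et al., 2022, for its statement in terms of $Q$). It fixes any $\mathbf z$ consistent with $\mathbf x^\dagger$ and works in $\mathcal H=(\mathcal G\setminus\mathbf Z)\langle\mathbf O\rangle$.[^2] Starting from $Q[\mathbf O]=P_{\mathbf z}(\mathbf o)$, it derives new expressions from an already derived $Q[\mathbf T]$ by two rules:

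- **(R1)** If $\mathbf A\subseteq\mathbf T$ and $pa(\mathbf A)_{\mathcal H}\cap\mathbf T\subseteq\mathbf A$, then $Q[\mathbf A]=\sum_{\mathbf t\setminus\mathbf a}Q[\mathbf T]$.
- **(R2)** If $\mathbf S$ is a c-component of $\mathcal H[\mathbf T]$, then $Q[\mathbf S]=\prod_{i:\,T_i\in\mathbf S}Q[\mathbf T^{i}]/Q[\mathbf T^{i-1}]$. Here $T_1,T_2,\dots$ is a topological order of $\mathbf T$, $\mathbf T^i=\{T_1,\dots,T_i\}$, and each $Q[\mathbf T^i]$ comes from (R1).

Let $\mathbf D=An(\mathbf Y^\dagger)_{\mathcal H\setminus\mathbf X^\dagger}$. If the procedure reaches every c-component $\mathbf S$ of $\mathcal H[\mathbf D]$, it returns $\sum_{\mathbf d\setminus\mathbf y^\dagger}\prod_{\mathbf S}Q[\mathbf S]$. Otherwise it fails. We include the standard verification so that nothing is left to a citation.

**Lemma 2** (Subroutine). *If $P_{\mathbf Z}(\mathbf O)>0$, an expression returned for a viable pair equals $P_{\mathbf x^\dagger}(\mathbf y^\dagger)$.*

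*Proof.* In $\mathcal M_{\mathbf z}$, eliminate the variables outside $\mathbf O$ by substituting their equations. This gives a model $\mathcal M'$ on $\mathbf O$ that agrees with $\mathcal M_{\mathbf z}$ under every intervention within $\mathbf O$. The new equation of $E$ is composed of the equations of the vertices with exit $E$ in $\mathcal G\setminus\mathbf Z$. So $\mathcal M'$ is compatible with $\mathcal H$, by the definition of projection.

Read $Q$ in $\mathcal M'$. Then $Q[\mathbf T]\ge Q[\mathbf O]=P_{\mathbf z}(\mathbf o)>0$ for every $\mathbf T$. By Lemma 1(a), both sides of (R1) are the probability of $\mathbf a$ when $\mathbf O\setminus\mathbf T$ is held fixed by intervention. By Lemma 1(b), each ratio in (R2) equals $Q[\mathbf T^i\cap\mathbf S]/Q[\mathbf T^{i-1}\cap\mathbf S]$, so the product telescopes to $Q[\mathbf S]$. By both parts, the returned expression is the effect of $\mathbf X^\dagger\setminus\mathbf Z$ on $\mathbf Y^\dagger$ in $\mathcal M'$, which is $P_{\mathbf x^\dagger\cup\mathbf z}(\mathbf y^\dagger)$.

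Finally, in $\mathcal G$ the set $An(\mathbf Y^\dagger)_{\mathcal G_{\underline{\mathbf X^\dagger}}}$ avoids $\mathbf X^\dagger\cup\mathbf Z$ and has all its outside parents in $\mathbf X^\dagger$. Applied to this set in $\mathcal M$, Lemma 1(a) gives the same sum for $P_{\mathbf x^\dagger\cup\mathbf z}(\mathbf y^\dagger)$ and for $P_{\mathbf x^\dagger}(\mathbf y^\dagger)$. ∎

[^2]: LB's pseudocode writes $\mathcal G\langle\mathbf O\rangle$ in this call. The proof applies to that graph too, since it contains $\mathcal H$ and adding edges preserves compatibility.

## 4. Soundness with Multiple Partially-Observed Distributions

We first recall the objects on which GID-PO operates (LB, Defs. 5, 6 and 8). A *hidden set* is any $\mathbf W\subseteq\mathbf V\setminus(\mathbf X^*\cup\mathbf Y)$.

**Definition 1** (Factors and Pieces). Let $\mathcal G'=\mathcal G\langle\mathbf V\setminus\mathbf W\rangle$. The set $\mathbb F_{\mathbf W}$ of *gc-factors* consists of the pairs $\langle pa(\mathbf S)_{\mathcal G'}\setminus\mathbf S,\ \mathbf S\rangle$, where $\mathbf S$ is a c-component of $\mathcal G'[\mathbf Y^+\setminus\mathbf W]$.[^3] The two entries are the $\mathbf X$-side and the $\mathbf Y$-side. The members of $\mathbb F_\emptyset$ are called *pieces*. Their $\mathbf Y$-sides are the c-components of $\mathcal G[\mathbf Y^+]$.

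**Definition 2** (Embedding). Link two pieces if some variable of $\mathbf W$ occurs in both, on either side. A piece is *embedded* in $\langle\mathbf X^\dagger,\mathbf Y^\dagger\rangle\in\mathbb F_{\mathbf W}$ if a chain of zero or more links joins it to a piece whose $\mathbf Y$-side meets $\mathbf Y^\dagger$.

**Definition 3** (Minimum Viable Embedding Factor). Given a piece and an input, let $\mathbf W$ be minimal among the hidden sets for which a viable member of $\mathbb F_{\mathbf W}$ embeds the piece. That member is an *MVEF*, and $\mathbf W$ is its *admissible set*.

[^3]: LB write $An(\mathbf Y)_{\mathcal G'_{\underline{\mathbf X^*}}}$ for $\mathbf Y^+\setminus\mathbf W$. The sets agree because projection only shortcuts directed paths and retains $\mathbf X^*\cup\mathbf Y$. LB also always hide a fixed set of irrelevant variables outside $\mathbf Y^+$. Our proofs hold under either convention, since by Lemma 3 below only $\mathbf W\cap\mathbf Y^+$ matters.

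### 4.1. Characterization of Factors as Blocks

We now describe factors and embeddings directly in $\mathcal G$.

**Definition 4** (Block). The *cut graph* of a hidden set $\mathbf W$ is $\mathcal G[\mathbf Y^+]$ with every directed edge deleted whose tail is not in $\mathbf W$. A $\mathbf W$-*block* is the vertex set of a connected component of the cut graph, ignoring the type and direction of edges.

In the introductory example, $\mathbf Y^+=\{A,B,C,Y\}$. For $\mathbf W=\{B\}$, only the edge $B\to C$ survives. The blocks $\{A\}$, $\{B,C\}$ and $\{Y\}$ correspond to $P(a)$, $P_{a,x}(c)$ and $P_c(y)$.

Every $\mathbf W$-block $\mathbf K$ has three immediate properties:

- **(B1)** No bidirected edge joins $\mathbf K$ to $\mathbf Y^+\setminus\mathbf K$.
- **(B2)** No variable of $\mathbf K\cap\mathbf W$ has a child in $\mathbf Y^+\setminus\mathbf K$.
- **(B3)** $pa(\mathbf K)\cap\mathbf W\subseteq\mathbf K$.

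For (B3), note that a hidden parent is not in $\mathbf X^*$, so it lies in $\mathbf Y^+$.

**Lemma 3** (Factors are Blocks). *The members of $\mathbb F_{\mathbf W}$ are exactly the pairs*

$$\langle\, pa(\mathbf K)\setminus\mathbf K,\ \mathbf K\setminus\mathbf W\,\rangle,\qquad \mathbf K\text{ a }\mathbf W\text{-block}.$$

*The $\mathbf Y$-sides of the pieces embedded in this factor partition $\mathbf K$.*

*Proof.* From any vertex of $\mathbf K$, follow a directed path to $\mathbf Y$ inside $\mathbf Y^+$ up to its first vertex outside $\mathbf W$. By (B2), this is an exit in $\mathbf K$. Conversely, by (B3), a vertex with an exit in $\mathbf K$ lies in $\mathbf K$. Hence $\mathbf K\setminus\mathbf W\neq\emptyset$, and

$$\mathbf K=\{V\in\mathbf V: V\text{ has an exit in }\mathbf K\}.\tag{1}$$

*The $\mathbf Y$-side.* By (1) and (B1), no bidirected edge of $\mathcal G'$ joins different blocks. For $V\in\mathbf K$, the exits of $V$ in $\mathbf K$ are pairwise joined by bidirected edges of $\mathcal G'$, so they lie in one c-component $c(V)$ of $\mathcal G'[\mathbf Y^+\setminus\mathbf W]$. The map $c$ is constant along edges of the cut graph. For $V\leftrightarrow V'$, this is the definition of projection. For $V\to V'$, every exit of $V'$ is an exit of $V$. So $c$ is constant on $\mathbf K$, and $\mathbf K\setminus\mathbf W$ is a c-component. These sets cover $\mathbf Y^+\setminus\mathbf W$, so there are no others.

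*The $\mathbf X$-side.* By (1), the parents of $\mathbf K\setminus\mathbf W$ in $\mathcal G'$ are $pa(\mathbf K)\setminus\mathbf W$. Removing $\mathbf K\setminus\mathbf W$ leaves $pa(\mathbf K)\setminus\mathbf K$, by (B3).

*The pieces.* By (B1), the $\mathbf Y$-side of each piece lies in one block. Linked pieces lie in the same block, since by (B3) their shared hidden variable belongs to the block of each. Conversely, the ends of an edge of the cut graph lie in one piece or in two pieces linked by its tail. So two pieces are joined by a chain exactly when they lie in the same block. A piece is therefore embedded in the factor exactly when its block meets $\mathbf K\setminus\mathbf W$, that is, when its block is $\mathbf K$. ∎

### 4.2. Soundness of GID-PO

Given $\mathcal G$, the query and a collection $\mathbb P$ of inputs, GID-PO (LB, Alg. 1) proceeds as follows.

1. For each input and piece, it looks for an MVEF and keeps it if it is identifiable from that input (Lines 3–11). It skips some redundant cases, and our proof does not depend on which.
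2. It selects kept MVEFs $\langle\mathbf X_j,\mathbf Y_j\rangle$, $j=1,\dots,k$, so that every piece is embedded in exactly one of them (Lines 12–14). If it cannot, it returns NULL.
3. Let $\mathbf W_j$ be their admissible sets, let $\mathbf R=\mathbf Y^+\setminus(\mathbf Y\cup\bigcup_j\mathbf W_j)$, and let $g_j$ be the expression that GID returns for the $j$th factor from its input. The output is $\sum_{\mathbf r}\prod_j g_j$ (Lines 15–16).

**Theorem 1** (Soundness; LB, Thm. 1). *If GID-PO returns a formula, that formula equals $P_{\mathbf x}(\mathbf y)$ in every model compatible with $\mathcal G$ in which the inputs are positive.*

LB assume $P_{\mathbf Z}(\mathbf V\setminus\mathbf Z)>0$ for each input, which implies the positivity used here.

*Proof.* Let $\mathbf K_j$ be the $\mathbf W_j$-block of the $j$th factor. By Lemma 3 and Step 2, the sets $\mathbf K_j$ partition $\mathbf Y^+$.

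Put $\mathbf H_j=\mathbf W_j\cap\mathbf Y^+$. Suppose that some variable of $\mathbf H_j$ lay outside $\mathbf K_j$. Removing it from $\mathbf W_j$ would change no edge of the cut graph touching $\mathbf K_j$. By Lemma 3, the smaller hidden set would give the same factor with the same embedded pieces, contrary to minimality. Hence $\mathbf H_j=\mathbf K_j\setminus\mathbf Y_j$, and $\mathbf Y^+\setminus\mathbf Y$ is the disjoint union of $\mathbf R,\mathbf H_1,\dots,\mathbf H_k$.

By (B2), no variable of $\mathbf H_j$ is an argument of $Q[\mathbf K_i]$ for $i\ne j$. Therefore

$$
\begin{aligned}
P_{\mathbf x}(\mathbf y)
&=\sum_{\mathbf y^+\setminus\mathbf y}Q[\mathbf Y^+] &&\text{by Lemma 1(a)}\\
&=\sum_{\mathbf r}\sum_{\mathbf h_1,\dots,\mathbf h_k}\prod_j Q[\mathbf K_j] &&\text{by Lemma 1(b) and (B1)}\\
&=\sum_{\mathbf r}\prod_j\sum_{\mathbf h_j}Q[\mathbf K_j] &&\text{by distributivity}\\
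&=\sum_{\mathbf r}\prod_j P_{\mathbf x_j}(\mathbf y_j) &&\text{by Lemma 1(a), as }\mathbf X_j=pa(\mathbf K_j)\setminus\mathbf K_j.
\end{aligned}
\tag{2}
$$

By Lemma 2, $P_{\mathbf x_j}(\mathbf y_j)=g_j$ for every $j$. ∎

## 5. Discussions: Intermediate Results and Completeness

Nothing in this section is needed for Theorem 1.

**On the Intermediate Results.** Several of the results that the proof bypasses can be read off from blocks. Calculation (2), applied to all the blocks of one hidden set $\mathbf W$ with $\mathbf H_j=\mathbf K_j\cap\mathbf W$, gives LB's Prop. 2 and hence their Lemma 3. Factors merge under further projection because enlarging $\mathbf W$ adds edges to the cut graph. MVEFs also have a closed form.

**Proposition 1** (Closed Form). *For an input $P_{\mathbf Z}(\mathbf O)$, let $\mathbf N=\mathbf Y^+\setminus(\mathbf O\cup\mathbf Z\cup\mathbf Y)$. Let $\mathbf K$ be the $\mathbf N$-block containing the $\mathbf Y$-side of a given piece. The piece has an MVEF if and only if $\langle pa(\mathbf K)\setminus\mathbf K,\mathbf K\setminus\mathbf N\rangle$ is viable, and then this is its only MVEF.*

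*Proof.* For the factor of a $\mathbf W$-block $\mathbf L$, the ancestor set in the definition of viability is $\mathbf L$ itself, by (1) and Lemma 3. So viability means

$$\mathbf Z\cap\mathbf L=\emptyset\quad\text{and}\quad(\mathbf L\cup pa(\mathbf L))\setminus(\mathbf O\cup\mathbf Z)\subseteq\mathbf W.$$

Suppose this holds for a block $\mathbf L$ containing the piece. Every edge of the cut graph of $\mathbf N$ that touches $\mathbf L$ is then in the cut graph of $\mathbf W$. Hence $\mathbf K\subseteq\mathbf L$ and $\mathbf N\cap\mathbf K\subseteq\mathbf W$. A vertex of $\mathbf K\cup pa(\mathbf K)$ outside $\mathbf O\cup\mathbf Z$ lies in $\mathbf W$, hence in $\mathbf Y^+\setminus\mathbf Y$, hence in $\mathbf N$. So the factor of $\mathbf K$ is viable. The hidden set $\mathbf N\cap\mathbf K$ gives that same factor, so it is the least hidden set that works whenever any does. ∎

Thus one computation of connected components per input lists every candidate MVEF. LB's uniqueness and disjointness statements (Props. 4 and 5) follow at once.

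**On Completeness.** Theorem 1 says nothing about an output of NULL. LB conjectured that the query is then not identifiable, but an example of Kivva et al. (2026, Thm. 2) shows otherwise. In the graph $Y_1\leftarrow A_1\leftrightarrow A_2\to Y_2$, they prove that $P(y_1,y_2)$ is determined by $P(A_1,A_2)$, $P(A_2,Y_1)$ and $P(A_1,Y_2)$ in positive discrete models. By Proposition 1, the MVEFs occupy the blocks $\{A_1,A_2\}$, $\{A_1,A_2,Y_1\}$ and $\{A_1,A_2,Y_2\}$, which admit no exact cover.

## 6. Conclusions

We proved the soundness of GID-PO directly from the structural equations. Every gc-factor is a block of the original graph, whichever projection defines it. The exact cover makes the selected blocks a partition, and minimality confines each factor's hidden variables to its own block. The output formula is then a regrouping of one sum of products.
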